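# Prox-regular separation of arbitrary sets with positive gap in infinite-dimensional Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that any two nonempty subsets of an infinite-dimensional real Hilbert space with gap $\Delta>0$ are separated by a $C^{1,1}$ hypersurface whose two sides are $c\Delta$-prox-regular, where $c>0$ is an absolute constant. This follows from a quantitative substitute for Sard's theorem. A Lipschitz mapping with Lipschitz derivative, from such a space into a Hilbert space of no larger dimension, can be modified where it is small so that zero becomes a uniformly regular value, with constants independent of both spaces. An example shows that the separating set cannot in general inherit the symmetries of the data.

**Keywords.** Prox-regular set, nonconvex separation, quadratic support functional, quantitative Sard theorem, parallel transport map.

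## 1 Introduction

This paper deals with the geometric Hahn-Banach theorem when convexity is dropped for both sets. Adly, Nacry and Thibault [2], after Vial [19] and Ivanov [13], separate a prox-regular set from a point or from a suitable strongly convex set by a ball. For general sets one ball is not enough, and a natural substitute for a half-space is a set which is uniformly prox-regular together with the closure of its complement. We ask which pairs of sets can be separated in this way, and with which constant of prox-regularity.

In an infinite-dimensional Hilbert space, we show that a positive gap $\Delta$ is sufficient, and that the constant can be taken equal to $c\Delta$ with $c>0$ absolute. No regularity or boundedness of the sets is required, and the space need not be separable. In particular, every nonempty set in such a space has a $c\varepsilon$-prox-regular neighborhood inside its $\varepsilon$-enlargement.

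It is easy to separate two such sets by a function with Lipschitz gradient. The difficulty is to keep that gradient uniformly away from zero on the separating level. We achieve this in two stages. A submersion of the space onto an infinite-dimensional sphere first confines the possible degeneracy to one fiber. That fiber is then folded so that the degeneracy recedes to infinity while the curvature stays bounded. The method also applies to vector-valued mappings. It uses infinite dimension in an essential way, and in $\mathbb R^n$ we only obtain a constant depending on $n$.

The paper is organized as follows. Section 2 collects the needed facts on $C^{1,1}$ mappings and prox-regular sets. The submersion and the folded fiber are constructed in Proposition 3.1 and Theorem 3.1 of Section 3. Section 4 establishes the result on uniformly regular values, Theorem 4.1. Section 5 contains the separation result, Theorem 5.1, and shows in Proposition 5.2 that no construction commuting with isometries can yield it.

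## 2 Notation and preliminaries

All Hilbert spaces are real, and $\dim X$ is the cardinality of an orthonormal basis of the Hilbert space $X$. We write $B(x,r)$ for the open ball, $d_S$ for the distance function from $S\subset X$ (with $d_\emptyset\equiv+\infty$), and
$$U_r(S):=\{d_S<r\},\qquad \operatorname{gap}(A_1,A_2):=\inf\{\|a_1-a_2\|:a_1\in A_1,\ a_2\in A_2\}.$$
A constant is *absolute* when it depends on none of the spaces, sets or mappings under consideration. The symbol $O(t)$ denotes a quantity whose norm is at most $t$ times an absolute constant.

### 2.1 Mappings with Lipschitz derivative

Derivatives are taken in the Fréchet sense. If $\operatorname{Lip}(DF)\le\Lambda$, then
$$\|F(x')-F(x)-DF(x)(x'-x)\|\le\tfrac\Lambda2\|x-x'\|^2,\qquad \Big\|F\big(\tfrac{x+x'}2\big)-\tfrac{F(x)+F(x')}2\Big\|\le\tfrac\Lambda8\|x-x'\|^2. \tag{2.1}$$

We call a mapping $\phi$ between Banach spaces *tame* when $\sup\|\phi\|$, $\sup\|D\phi\|$ and $\operatorname{Lip}(D\phi)$ are $O(1)$. Tameness is preserved by sums and by multilinear operations of norm $O(1)$. If $\phi$ is tame, so is $\phi\circ F$ whenever $\sup\|DF\|$ and $\operatorname{Lip}(DF)$ are $O(1)$.

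If $\psi$ is smooth on $[0,+\infty[$ and constant near $0$, the Hessian of $y\mapsto\psi(\|y\|)$ on a Hilbert space has norm at most $\max(|\psi''(\|y\|)|,|\psi'(\|y\|)|/\|y\|)$ at $y\neq0$. Fixed radial cut-off functions are therefore tame.

We shall use the Lasry-Lions regularization [15, 3], with parameters $2\lambda$ and $\lambda$.

**Theorem 2.1** *Let $f_0:X\to\mathbb R$ be bounded and $1$-Lipschitz, and let $\lambda>0$. There is a differentiable $f:X\to\mathbb R$ with $|f-f_0|\le\lambda$, $\|\nabla f\|\le1$ and $\operatorname{Lip}(\nabla f)\le1/\lambda$.*

### 2.2 Prox-regular sets

These sets go back to Federer [12]. A vector $v$ belongs to the *proximal normal cone* $N^P(S;x)$ of $S$ at $x\in S$ when there is $\sigma\ge0$ with $\langle v,x'-x\rangle\le\sigma\|x'-x\|^2$ for all $x'\in S$.

**Definition 2.1** A nonempty closed set $S\subset X$ is *$r$-prox-regular*, with $r>0$, if
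$$\langle v,x'-x\rangle\le\frac{\|v\|}{2r}\|x'-x\|^2\quad\text{for all }x,x'\in S,\ v\in N^P(S;x).$$
It is *uniformly prox-regular* if this holds for some $r>0$.

The following facts are proved in [9, 16]; see also [2, Theorem 2.1].

**Theorem 2.2** *Let $S$ be $r$-prox-regular. Each $x\in U_r(S)$ has a unique nearest point $P_S(x)$ in $S$, and $\nabla d_S^2(x)=2(x-P_S(x))$. The mapping $P_S$ is $2$-Lipschitz on $U_{r/2}(S)$.*

Midpoint criteria for prox-regularity originate with Vial [19]. We prove the version we need.

**Lemma 2.1** *Let $S$ be nonempty and closed, and let $k>0$. Assume that for all $x,x'\in S$ with $t:=\|x-x'\|\le1/(10k)$ there is $x''\in S$ with $\|x''-\frac{x+x'}2\|\le kt^2$. Then $S$ is $1/(20k)$-prox-regular.*

**Proof.** Let $v\in N^P(S;x)$ be a unit vector, and let $\sigma\ge0$ be the least constant in the definition of a proximal normal. Take $x'\in S$ and $t:=\|x'-x\|$. If $kt\le1/10$, then $\|x''-x\|\le3t/5$, so
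$$\langle v,x'-x\rangle\le2\langle v,x''-x\rangle+2kt^2\le\big(\tfrac{18}{25}\sigma+2k\big)t^2.$$
Otherwise $\langle v,x'-x\rangle\le t\le10kt^2$. Hence $\sigma\le\max(\frac{18}{25}\sigma+2k,10k)$, which gives $\sigma\le10k$. ■

Our separating sets will be of the following kind.

**Definition 2.2** A set $S$ with $\emptyset\ne S\ne X$ is *$r$-smooth* if $S=\{g\le0\}$ for a differentiable $g:X\to\mathbb R$ such that $\operatorname{Lip}(\nabla g)\le1/r$ and $\|\nabla g\|\ge1$ on $\{g=0\}$.

**Lemma 2.2** *Let $S$ be $r$-smooth, and put $\nu:=\nabla g/\|\nabla g\|$ on $\{g=0\}$. The following hold.*

*(a) The boundary $\operatorname{bdry}S$ is the $C^{1,1}$ hypersurface $\{g=0\}$, and at each of its points*
$$B(x-r\nu(x),r)\subset S,\qquad B(x+r\nu(x),r)\cap S=\emptyset.$$
*(b) Both $S$ and $\operatorname{cl}(X\setminus S)$ are $r$-prox-regular.*

**Proof.** Let $g(x)=0$. The inclusion $x'\in B(x\pm r\nu(x),r)$ means that $\pm\langle\nu(x),x'-x\rangle>\|x'-x\|^2/(2r)$. By (2.1) and $\|\nabla g(x)\|\ge1$, it implies $\pm g(x')>0$. This gives (a) and the equality $\operatorname{cl}(X\setminus S)=\{g\ge0\}$.

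The inner ball in (a) forces $N^P(S;x)\subset\mathbb R_+\nu(x)$, and the outer ball gives the inequality of Definition 2.1 for these vectors. Proximal normals at interior points are zero, so $S$ is $r$-prox-regular. The same argument applies to $-g$. ■

## 3 A submersion onto the sphere and the folding of a fiber

Throughout this section $X$ is infinite-dimensional, $V$ is a Hilbert space with $\dim V=\dim X$, and $e\in V$ is a unit vector.

Terng and Thorbergsson [18] showed that parallel transport defines a Riemannian submersion of a Hilbert space of paths onto a compact connected Lie group. We adapt their construction to the unit sphere of $V$ and prove the global estimates that we need.

**Proposition 3.1** *There is a mapping $\Pi:X\to V$, with values in the unit sphere, for which the following hold with $T_x:=D\Pi(x)^*:V\to X$ and $C:=\Pi^{-1}(e)$.*

*(a) The mappings $\Pi$ and $x\mapsto T_x$ are tame, $\Pi$ is $1$-Lipschitz, and*
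$$\|T_x-T_{x'}\|\le2\|x-x'\|+\|\Pi(x)-\Pi(x')\|\le3\|x-x'\|.$$
*(b) For all $\xi\in V$, one has $\|T_x\xi\|^2=\|\xi\|^2-\langle\xi,\Pi(x)\rangle^2$.*

*(c) For all nonzero $\xi\perp\Pi(x)$, one has*
$$\Pi(x+T_x\xi)=\cos(\|\xi\|)\,\Pi(x)+\sin(\|\xi\|)\,\xi/\|\xi\|.$$
*(d) One has $d_C(x)=\arccos\langle\Pi(x),e\rangle$, and this distance is attained.*

**Proof.** Let $\mathfrak g$ be the Hilbert space of skew-adjoint Hilbert-Schmidt operators on $V$, with $\langle a,b\rangle:=\frac12\operatorname{tr}(a^*b)$. Define $v\wedge v'\in\mathfrak g$ by $(v\wedge v')z:=\langle v',z\rangle v-\langle v,z\rangle v'$. Then
$$\langle a,v\wedge v'\rangle=\langle av',v\rangle,\qquad\|v\wedge v'\|^2=\|v\|^2\|v'\|^2-\langle v,v'\rangle^2. \tag{3.1}$$
In particular, the norm of $\mathfrak g$ dominates the operator norm. The space $L^2([0,1];\mathfrak g)$ has the same dimension as $X$, so we may assume that $X=L^2([0,1];\mathfrak g)$.

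For $x\in X$, let $R_x:[0,1]\to\mathcal L(V)$ be the absolutely continuous solution of
$$\dot R_x(t)=x(t)R_x(t),\qquad R_x(0)=I.$$
Each $R_x(t)$ is an orthogonal operator, since $x(t)$ is skew-adjoint. We set $\Pi(x):=R_x(1)^*e$.

(a) and (b): Differentiating $R_x^*R_{x'}$ gives
$$R_{x'}(t)-R_x(t)=R_x(t)\int_0^tR_x^*(x'-x)R_{x'}\,d\tau.$$
Thus $x\mapsto R_x$ is $1$-Lipschitz into the space of continuous paths in $\mathcal L(V)$ with the supremum norm. Replacing $R_{x'}$ by $R_x$ in the integral produces an error of at most $\|x'-x\|^2$. The derivative of $x\mapsto R_x$ is therefore
$$h\mapsto R_x(\cdot)\int_0^{\,\cdot}R_x^*hR_x\,d\tau.$$
It has norm at most $1$ and is $3$-Lipschitz in $x$. So $x\mapsto R_x$ and $\Pi$ are tame and $1$-Lipschitz, and
$$D\Pi(x)h=-\int_0^1R_x^*hR_x\Pi(x)\,d\tau.$$
By (3.1), this means that
$$(T_x\xi)(t)=\big(R_x(t)\Pi(x)\big)\wedge\big(R_x(t)\xi\big). \tag{3.2}$$
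The right-hand side is trilinear in $(R_x,\Pi(x),R_x)$, which yields the rest of (a). Assertion (b) follows from (3.1) and (3.2).

(c) Put $p:=\Pi(x)$ and $a:=p\wedge\xi$. By (3.2), $T_x\xi=R_xaR_x^*$. Hence $t\mapsto R_x(t)\exp(ta)$ solves the equation defining $R_{x+T_x\xi}$, and $\Pi(x+T_x\xi)=\exp(-a)p$. It remains to note that $-ap=\xi$ and $-a\xi=-\|\xi\|^2p$.

(d) By (c), a suitable $\xi\perp\Pi(x)$ of norm $\arccos\langle\Pi(x),e\rangle$ satisfies $x+T_x\xi\in C$, and $\|T_x\xi\|=\|\xi\|$ by (b). Conversely, for $p\in C$, the mapping $\Pi$ sends $[x,p]$ onto a spherical curve from $\Pi(x)$ to $e$ of length at most $\|x-p\|$. ■

We next want to cut $C$ off along a level set of a given function $w$ without losing prox-regularity. This level set may be very singular. We shall place it at infinite intrinsic distance by using $w$ as the height in a hyperbolic half-space. The idea of escaping to infinity within a bounded region goes back to Bessaga [8], and appears in Lipschitz form in [7].

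Fix a closed subspace $E\subset V$ with $E\perp e$ and $\dim E=\dim X$. For $z=(x,s)$ and $z'=(x',s')$ in $X\times\,]0,+\infty[$, with the Hilbert product norm, put
$$\mu(z,z'):=\frac{\|z-z'\|^2}{2ss'}.$$
The kernel in the next lemma is the reciprocal of the hyperbolic cosine of the hyperbolic distance. Its positive definiteness is classical (see [11]).

**Lemma 3.1** *There is a mapping $\Gamma$ from $X\times\,]0,+\infty[$ into the unit sphere of $E$ such that, with $\mu:=\mu(z,z')$,*
$$\|\Gamma(z)-\Gamma(z')\|^2=\frac{2\mu}{1+\mu},\qquad\Big\|\Gamma(z)+\Gamma(z')-2\Gamma\big(\tfrac{z+z'}2\big)\Big\|\le\sqrt2\,\mu. \tag{3.3}$$

**Proof.** Gaussian kernels are positive definite on $X$ by [17]. Hence so is
$$\frac1{1+\mu(z,z')}=2\int_0^{\infty}\big(s\exp(-\tau s^2)\big)\big(s'\exp(-\tau s'^2)\big)\exp(-\tau\|x-x'\|^2)\,d\tau.$$
This kernel can therefore be written as $\langle\Gamma(z),\Gamma(z')\rangle$ for unit vectors $\Gamma(z)$ in some Hilbert space, which gives the equality in (3.3). As $\Gamma$ is continuous, the closed span of its range has dimension at most $\dim X$, and we embed it isometrically in $E$.

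For $\bar z:=(z+z')/2$, one has
$$\mu(z,\bar z)+\mu(z',\bar z)=\frac{\|z-z'\|^2}{4(s+s')}\Big(\frac1s+\frac1{s'}\Big)=\frac\mu2.$$
Expanding the square and using $1-\tau\le(1+\tau)^{-1}\le1-\tau+\tau^2$ for $\tau\ge0$, we get
$$\|\Gamma(z)+\Gamma(z')-2\Gamma(\bar z)\|^2\le6+2(1-\mu+\mu^2)-4\big(2-\tfrac\mu2\big)=2\mu^2.\qquad ■$$

**Theorem 3.1** *There is an absolute constant $\rho>0$ with the following property. For every differentiable $w:X\to\mathbb R$ with $\|\nabla w\|\le1$ and $\operatorname{Lip}(\nabla w)\le1$, there is a set $M\subset X$, either empty or $\rho$-prox-regular, such that:*

*(a) $\Pi(M)\subset\mathbb Re\oplus E$;*

*(b) $M\cap\{w>3\}=C\cap\{w>3\}$;*

*(c) $M\subset\{w>-1/4\}$.*

**Proof.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $]-\infty,1]$ and to $0$ on $[2,+\infty[$. For $p\in\Omega:=C\cap\{w>0\}$, set
$$\xi(p):=\tfrac14\chi(w(p))\,\Gamma(p,w(p))\in E,\qquad\Phi(p):=p+T_p\xi(p),$$
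and let $M:=\Phi(\Omega)$. Proposition 3.1(c) gives (a). Assertions (b) and (c) hold because $\|\Phi(p)-p\|\le1/4$, with $\Phi(p)=p$ when $w(p)\ge2$. It remains to prove that $M$ is prox-regular when it is nonempty.

*Step 1: the inverse of $\Phi$.* Let $p,p'\in\Omega$ and $t:=\|\Phi(p)-\Phi(p')\|$. We claim that
$$\|\xi(p)-\xi(p')\|\le2t,\qquad\|p-p'\|\le6t. \tag{3.4}$$
The $E$-component of $\Pi(\Phi(p))$ is the value at $\xi(p)$ of $\xi\mapsto\sin(\|\xi\|)\xi/\|\xi\|$. On $\{\|\xi\|\le1/4\}$, the derivative of this mapping is self-adjoint with eigenvalues $\cos\|\xi\|$ and $\sin(\|\xi\|)/\|\xi\|$. The mapping is thus strongly monotone there with constant $1/2$. Since $\Pi$ is $1$-Lipschitz, the first inequality follows.

As $\Pi(p)=\Pi(p')$, Proposition 3.1(a) gives $\|T_p-T_{p'}\|\le2\|p-p'\|$. Consequently $\|p-p'\|\le t+2t+\frac12\|p-p'\|$, which is the second inequality.

*Step 2: $M$ is closed.* Let $\Phi(p_n)\to x$. By (3.4), $(p_n)$ converges to some $p\in C$ with $w(p)\ge0$, and $(\xi(p_n))$ is a Cauchy sequence. Suppose that $w(p)=0$. For every fixed $m$,
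$$\mu\big((p_n,w(p_n)),(p_m,w(p_m))\big)\to+\infty\quad\text{as }n\to\infty.$$
For all large $m$, (3.3) then gives $\|\xi(p_n)-\xi(p_m)\|\to\sqrt2/4$, contradicting the Cauchy property. Hence $p\in\Omega$ and $x=\Phi(p)\in M$.

*Step 3: a hyperbolic estimate.* Keep the notation of Step 1, with $t\le1/100$. Put $s:=w(p)$, $s':=w(p')$, $z:=(p,s)$, $z':=(p',s')$ and $\mu:=\mu(z,z')$. We claim that
$$\mu\le144\,t^2. \tag{3.5}$$
If $\min(s,s')\ge1/2$, this follows from $\|z-z'\|^2\le2\|p-p'\|^2\le72t^2$. Otherwise $s,s'\le1$, so $\chi(s)=\chi(s')=1$ and
$$\frac{2\mu}{1+\mu}=16\|\xi(p)-\xi(p')\|^2\le64t^2\le1.$$
This yields first $\mu\le1$ and then $\mu\le64t^2$.

*Step 4: approximate midpoints.* Let $\bar z=(\bar p,\bar s):=(z+z')/2$. By (2.1), $\|\Pi(\bar p)-e\|\le\frac38\|p-p'\|^2$. Spherical distance is at most $\pi/2$ times chordal distance, so Proposition 3.1(d) provides $p''\in C$ with
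$$\|p''-\bar p\|\le\|p-p'\|^2.$$
Put $s'':=w(p'')$ and $z'':=(p'',s'')$. By (2.1) again, $|s''-\bar s|\le\frac98\|p-p'\|^2$. Moreover, (3.4) and (3.5) give
$$\|p-p'\|^2\le6t\,\|z-z'\|=6t\sqrt{2ss'\mu}=O(\bar s\,t^2).$$
Thus $z''-\bar z=O(\bar s\,t^2)$. When $t$ is below an absolute constant, it follows that $s''\ge\bar s/2$. Hence $p''\in\Omega$ and $\mu(z'',\bar z)=O(t^4)$.

Call a triple $(a,a',a'')$ in a normed space *aligned* if
$$a-a'=O(t)\quad\text{and}\quad a''-\tfrac12(a+a')=O(t^2).$$
The triple $(p,p',p'')$ is aligned. By (2.1), so are its images under the tame mappings $\chi\circ w$ and $x\mapsto T_x$. The triple $(\Gamma(z),\Gamma(z'),\Gamma(z''))$ is aligned by (3.3), (3.5) and the estimate of $\mu(z'',\bar z)$.

Sums of aligned triples are aligned. So are bilinear products of aligned triples whose entries are $O(1)$, because
$$\frac{ab+a'b'}2=\frac{a+a'}2\cdot\frac{b+b'}2+\frac{(a-a')(b-b')}4.$$
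Therefore $(\Phi(p),\Phi(p'),\Phi(p''))$ is aligned. The closed set $M$ satisfies the assumption of Lemma 2.1 with an absolute constant $k$, and we take $\rho:=1/(20k)$. ■

## 4 Uniformly regular values

In finite dimensions, the quantitative forms of Sard's theorem due to Yomdin [21] and Donaldson [10] give lower bounds for the derivative near a suitable level. Their constants depend on the dimension. In Hilbert space, Sard's theorem itself fails, as shown by Kupka [14].

Azagra and Cepedello Boiso [4] nevertheless proved that continuous mappings from $\ell^2$ into $\mathbb R^m$ are uniform limits of smooth mappings without critical points. Azagra, Dobrowolski and García-Bravo [5] extended this to infinite-dimensional targets; see [20] for real-analytic versions. These results concern all values at once. They do not provide a uniform modulus of surjectivity together with a Lipschitz bound for the derivative, which is the kind of condition that yields uniform prox-regularity (see [1]).

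We obtain both bounds at a prescribed value. As in [4, 5], the singular set is first given infinite codimension and then removed. The constructions of Section 3 replace the partitions of unity and deleting diffeomorphisms used there.

**Theorem 4.1** *There is an absolute constant $K\ge1$ with the following property. Let $X$ be an infinite-dimensional Hilbert space, $Y$ a Hilbert space with $\dim Y\le\dim X$, and $L,\varepsilon>0$. Let $F:X\to Y$ be differentiable with*
$$\|DF\|\le L,\qquad\operatorname{Lip}(DF)\le L^2/\varepsilon.$$
*Then there is a differentiable $G:X\to Y$ such that:*

*(a) $G(x)=F(x)$ if $\|F(x)\|\ge\varepsilon$, and $\|G(x)\|\le\varepsilon$ otherwise;*

*(b) $\|DG\|\le KL$ and $\operatorname{Lip}(DG)\le KL^2/\varepsilon$;*

*(c) whenever $\|G(x)\|\le\varepsilon/K$, one has $\|DG(x)^*z\|\ge L\|z\|$ for all $z\in Y$.*

**Proof.** We apply Section 3 to the orthogonal sum $V:=\mathbb Re\oplus Y\oplus E$, where $E$ is a copy of $X$. Let $P_Y$ be the orthogonal projection of $V$ onto $Y$. Put $\delta:=\min(\rho/8,1/10)$ and $\gamma:=\delta^2/4$, so that
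$$\cos2\delta<\cos\delta-\gamma,\qquad\cos\delta+\gamma<\cos(\delta/2). \tag{4.1}$$
In Steps 1 to 4 we assume that
$$\|DF\|\le\eta,\qquad\operatorname{Lip}(DF)\le\eta, \tag{4.2}$$
where $\eta\in\,]0,\delta/4]$ is a small absolute constant to be chosen. The constants implied by $O(\cdot)$ in these steps do not depend on $\eta$.

*Step 1: a modified height function.* Fix a smooth nonincreasing function $\omega$ on $[0,+\infty[$, constant near $0$, with $\omega(\tau)=9-\tau$ for $\tau\ge1$. For $w:=\omega(\|F\|)$, both $\nabla w$ and $\operatorname{Lip}(\nabla w)$ are $O(\eta)$. For small $\eta$, Theorem 3.1 therefore applies. It gives a set $M\subset\{\|F\|<9+\frac14\}$ on which $P_Y\Pi$ vanishes, and which coincides with $C$ in $\{\|F\|<6\}$. By (4.2),
$$\min(d_M,1)=\min(d_C,1)\ \text{ on }\{\|F\|\le5\},\qquad d_M\ge1\ \text{ on }\{\|F\|\ge10\}. \tag{4.3}$$

Fix a smooth nonincreasing $\beta:[0,+\infty]\to[0,1]$ which equals the cosine on $[0,2\delta]$ and is constant on $[3\delta,+\infty]$. Then $\beta\circ d_M$ is a fixed smooth function of $d_M^2$, and it is constant outside $U_{3\delta}(M)$. As $3\delta<\rho/2$, Theorem 2.2 shows that its gradient is bounded and locally Lipschitz on $X$ with absolute constants. Hence $\beta\circ d_M$ is tame.

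Fix also a smooth $\alpha$ with values in $[0,1]$, equal to $0$ on $[0,4]$ and to $1$ on $[5,+\infty[$. Define the tame function
$$H:=\big(1-\alpha(\|F\|)\big)\langle\Pi,e\rangle+\alpha(\|F\|)\,\beta(d_M).$$
We have $|H|\le1$, and $H=\langle\Pi,e\rangle$ on $\{\|F\|\le4\}$. Furthermore,
$$H=\cos d_M\ \text{ on }U_{2\delta}(M),\qquad H\le\cos2\delta\ \text{ on }X\setminus U_{2\delta}(M). \tag{4.4}$$
This is clear where $\|F\|\ge5$. Elsewhere it follows from (4.3), because $\langle\Pi,e\rangle=\cos d_C$ with $d_C\le\pi$.

*Step 2: a bounded mapping $G_0$.* Fix a smooth function $\theta$ equal to $0$ on $[0,1]$ and to $\pi/2$ on $[2,+\infty[$. For $y\in Y\setminus\{0\}$ and $u:=y/\|y\|$, define $a(y)\in Y$ and $J(y):Y\to V$ by
$$a(y):=\cos\delta\,\sin\theta(\|y\|)\,u,$$
$$J(y)z:=z+\langle z,u\rangle\Big(\big(\cos\theta(\|y\|)-1\big)u+\sin\theta(\|y\|)\,e\Big).$$
Set $a(0):=0$ and $J(0)z:=z$. The mappings $a$ and $J$ are tame. Each $J(y)$ is an isometry into $\mathbb Re\oplus Y$, which rotates $u$ toward $e$ and fixes $Y\cap u^\perp$. Put
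$$W:=He+P_Y\Pi,\qquad G_0:=a(F)-J(F)^*W.$$
The mapping $G_0$ is tame and $\|G_0\|\le3$. By (4.2),
$$DG_0(x)^*=-DW(x)^*J(F(x))+O(\eta). \tag{4.5}$$
When $\|F(x)\|\ge2$, write $u:=F(x)/\|F(x)\|$ and let $Q$ be the orthogonal projection of $V$ onto $Y\cap u^\perp$. Then
$$G_0(x)=(\cos\delta-H(x))\,u-Q\Pi(x). \tag{4.6}$$

*Step 3: regularity near the zeros of $G_0$.* Let $\|G_0(x)\|\le\gamma$, let $z\in Y$ be a unit vector, and write $J$ for $J(F(x))$. We claim that
$$\|DW(x)^*Jz\|^2\ge\tfrac12\sin^2(\delta/2). \tag{4.7}$$

Case 1: $\|F(x)\|<4$. Near $x$, the mapping $W$ is the projection of $\Pi$ onto $\mathbb Re\oplus Y$. Hence $DW(x)^*Jz=T_xJz$ and $J^*\Pi(x)=a(F(x))-G_0(x)$. By Proposition 3.1(b) and (4.1),
$$\|T_xJz\|^2=1-\langle z,J^*\Pi(x)\rangle^2\ge1-(\cos\delta+\gamma)^2\ge\sin^2(\delta/2).$$

Case 2: $\|F(x)\|\ge4$. The two terms in (4.6) are orthogonal, so
$$|H(x)-\cos\delta|\le\gamma,\qquad\|Q\Pi(x)\|\le\gamma.$$
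By (4.1) and (4.4), the number $d:=d_M(x)$ lies in $]\delta/2,2\delta[$ and $H=\cos d_M$ near $x$. With the unit vector $n:=(x-P_M(x))/d$, Theorem 2.2 gives $\nabla H(x)=-(\sin d)\,n$.

Write $z=\sigma u+z'$ with $z'\in Y\cap u^\perp$. Then $Jz=\sigma e+z'$, and
$$DW(x)^*Jz=-\sigma(\sin d)\,n+T_xz'.$$
Proposition 3.1(b) gives $\|T_xz'\|\ge\sqrt{1-\gamma^2}\,\|z'\|\ge\frac9{10}\|z'\|$.

We now bound the angle between $n$ and $T_xz'$ from below. Since $x-dn\in M$, we have $\langle\Pi(x-dn),z'\rangle=0$. Applying (2.1) to $\Pi$, we obtain
$$\big|\langle\Pi(x),z'\rangle-d\langle n,T_xz'\rangle\big|\le\tfrac32d^2\|z'\|.$$
It follows that
$$|\langle n,T_xz'\rangle|\le\Big(\frac\gamma d+\frac{3d}2\Big)\|z'\|\le\frac{7\delta}2\|z'\|\le\frac12\|T_xz'\|.$$
Consequently,
$$\|DW(x)^*Jz\|^2\ge\tfrac12\big(\sigma^2\sin^2d+\|T_xz'\|^2\big)\ge\tfrac12\sin^2(\delta/2).$$

This proves (4.7), whose right-hand side exceeds $\delta^2/9$. In view of (4.5), we can now fix $\eta$ so small that
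$$\|G_0(x)\|\le\gamma\ \Longrightarrow\ \|DG_0(x)^*z\|\ge\tfrac\delta4\|z\|\ge\eta\|z\|\quad\text{for all }z\in Y. \tag{4.8}$$

*Step 4: return to $F$.* Fix a smooth $\lambda$ with values in $[0,1]$, equal to $0$ on $[0,11]$ and to $1$ on $[12,+\infty[$. Set
$$G:=\big(1-\lambda(\|F\|)\big)G_0+\lambda(\|F\|)F.$$
The first two derivatives of $y\mapsto\lambda(\|y\|)y$ are $O(1)$, hence so are $DG$ and $\operatorname{Lip}(DG)$. We have $G=F$ on $\{\|F\|\ge12\}$, and $\|G\|\le12$ elsewhere.

If $\|F(x)\|\ge10$, then (4.3), (4.4), (4.6) and (4.1) give
$$\langle G_0(x),u\rangle\ge\cos\delta-\cos2\delta>\gamma.$$
Since also $\langle F(x),u\rangle>\gamma$, we get $\|G(x)\|>\gamma$. So $G=G_0$ near every point where $\|G\|\le\gamma$, and (4.8) holds for $G$.

*Step 5: scaling.* Let $F$ be as in the statement, and put $\tau:=\eta\varepsilon/(12L)$. The mapping $\widetilde F(x):=\frac{12}\varepsilon F(\tau x)$ satisfies (4.2). Let $\widetilde G$ be associated with it by Step 4, and set $G(x):=\frac\varepsilon{12}\widetilde G(x/\tau)$. Then
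$$DG(x)=\frac L\eta\,D\widetilde G(x/\tau).$$
Assertions (a), (b) and (c) follow with a sufficiently large absolute constant $K\ge12/\gamma$. ■

As a first consequence, the perturbed constraint $G=0$ defines a prox-regular set with a constant independent of the number of equations.

**Corollary 4.1** *In Theorem 4.1, the set $Z:=G^{-1}(0)$ is either empty or $\varepsilon/(20KL)$-prox-regular.*

**Proof.** Put $k:=KL/\varepsilon$. Let $x,x'\in Z$ with $t:=\|x-x'\|\le1/(10k)$, and let $m$ be their midpoint. By (2.1), $\|G(m)\|\le kLt^2/8<\varepsilon/K$.

On $\{\|G\|<\varepsilon/K\}$, the vector field $-DG^*(DG\,DG^*)^{-1}G(m)$ is locally Lipschitz, and by (c) its norm is at most $\|G(m)\|/L$. Along its trajectory from $m$, the value of $G$ at time $s$ is $(1-s)G(m)$. The trajectory thus exists up to time $1$, when it reaches a point of $Z$ within $kt^2$ of $m$. Lemma 2.1 concludes the proof. ■

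**Remark 4.1** The restriction to small values of $\|G\|$ in (c) cannot be dropped. For $Y=\mathbb R$ and $F=0$, the function $G$ is bounded, so $\inf_X\|\nabla G\|=0$ by Ekeland's variational principle. ■

## 5 Prox-regular separation

The separation theorems of [19, 13, 6, 2] use a single ball. They require one set to be weakly convex or prox-regular and the other to be strongly convex. At the other extreme, any two disjoint closed subsets of $\ell^2$ are separated by a smooth hypersurface [4, Corollary 1.3], but no bound is given for its curvature or for the width of a tubular neighborhood. The following theorem allows arbitrary sets with positive gap and keeps a uniform radius.

**Theorem 5.1** *There is an absolute constant $c>0$ with the following property. Let $A_1,A_2$ be nonempty subsets of an infinite-dimensional Hilbert space $X$, let $0<\Delta\le\operatorname{gap}(A_1,A_2)$, and put $r:=c\Delta$. Then there is an $r$-smooth set $S$ such that*
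$$U_{\Delta/4}(A_1)\subset S\subset U_{3\Delta/4}(A_1)\subset X\setminus U_{\Delta/4}(A_2). \tag{5.1}$$
*In particular, $S$ and $\operatorname{cl}(X\setminus S)$ are both $r$-prox-regular, and their common boundary is a $C^{1,1}$ hypersurface separating $A_1$ from $A_2$.*

**Proof.** Put $\varepsilon:=\Delta/8$. Apply Theorem 2.1 to $f_0:=\min(d_{A_1},\Delta)-\Delta/2$ with $\lambda:=\varepsilon$. We obtain $f$ with $\|\nabla f\|\le1$, $\operatorname{Lip}(\nabla f)\le1/\varepsilon$, and
$$f\le-\varepsilon\ \text{ on }\{d_{A_1}\le\Delta/4\},\qquad f\ge\varepsilon\ \text{ on }\{d_{A_1}\ge3\Delta/4\}.$$
Theorem 4.1, with $Y=\mathbb R$ and $L=1$, gives a function $g$ equal to $f$ on these two sets. It satisfies $\operatorname{Lip}(\nabla g)\le8K/\Delta$, and $\|\nabla g\|\ge1$ on $\{g=0\}$.

The set $S:=\{g\le0\}$ satisfies the first two inclusions of (5.1), and the third follows from the triangle inequality. In particular $\emptyset\ne S\ne X$, so $S$ is $r$-smooth for $c:=1/(8K)$. The last assertion is Lemma 2.2. ■

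**Remark 5.1** The linear dependence of $r$ on $\Delta$ is optimal. For a unit vector $v$, take $A_1:=\{\langle v,\cdot\rangle\in2\Delta\mathbb Z\}$ and $A_2:=A_1+\Delta v$. The complement of $A_2$ contains no ball of radius greater than $\Delta$, so Lemma 2.2(a) forces $r\le\Delta$. We have not tried to optimize $c$. ■

**Remark 5.2** The theorem can be expressed with the quadratic functionals $q_{x^*,r}:=\langle x^*,\cdot\rangle-\frac1{2r}\|\cdot\|^2$ of [2]. For $x\in\operatorname{bdry}S$ and $x^*_\pm:=x/r\pm\nu(x)$, one has
$$q_{x^*_\pm,r}(x')-q_{x^*_\pm,r}(x)=\pm\langle\nu(x),x'-x\rangle-\tfrac1{2r}\|x'-x\|^2.$$
By Lemma 2.2(a), $q_{x^*_+,r}$ attains its maximum over $S\supset A_1$ at $x$, and $q_{x^*_-,r}$ attains its maximum over $\operatorname{cl}(X\setminus S)\supset A_2$ at $x$. Every point of the hypersurface is thus an $r$-quadratic support point of both sides. ■

**Corollary 5.1** *Let $A$ be any nonempty subset of an infinite-dimensional Hilbert space $X$, and let $\varepsilon>0$. There is a $c\varepsilon$-prox-regular set $S$ with $U_{\varepsilon/4}(A)\subset S\subset U_\varepsilon(A)$. This set is a $2$-Lipschitz retract of $U_{c\varepsilon/2}(S)$.*

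**Proof.** If $U_\varepsilon(A)=X$, take $S:=X$. Otherwise apply Theorem 5.1 to $A$ and $X\setminus U_\varepsilon(A)$ with $\Delta:=\varepsilon$. The retraction is $P_S$, by Theorem 2.2. ■

For comparison, the classical Sard theorem gives the finite-dimensional statement with a constant depending on the dimension. Separation by an $r$-smooth set, for some $r>0$, is therefore available in every Hilbert space.

**Proposition 5.1** *Theorem 5.1 holds in $X=\mathbb R^n$ with $c$ replaced by a constant $c_n>0$ depending only on $n$.*

**Proof.** By scaling, assume that $\Delta=4\sqrt n$. Fix a smooth $\psi\ge0$ with compact support in $]-1,1[^n$ and $\sum_{z\in\mathbb Z^n}\psi(\cdot-z)=1$. Put $\sigma_z:=-1$ if $d_{A_1}(z)<\Delta/2$, and $\sigma_z:=1$ otherwise. The function $f:=\sum_z\sigma_z\psi(\cdot-z)$ equals $-1$ on $\{d_{A_1}\le\Delta/4\}$ and $1$ on $\{d_{A_1}\ge3\Delta/4\}$.

Near each closed unit cube of the lattice, $f$ is a translate of one of finitely many smooth functions depending only on $n$. By Sard's theorem, these functions have a common regular value $\tau\in\,]-1,1[$. By compactness, $\|\nabla f\|\ge m_n>0$ on $\{f=\tau\}$ and $\operatorname{Lip}(\nabla f)\le\Lambda_n$, with $m_n,\Lambda_n$ depending only on $n$. The function $g:=(f-\tau)/m_n$ defines an $(m_n/\Lambda_n)$-smooth set satisfying (5.1). ■

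We do not know whether $c_n$ can be chosen independent of $n$.

Our last result shows that an arbitrary choice, such as the identification of $X$ with a space of paths in Section 3, cannot be avoided. Let $\mathcal G$ be the group of isometries $x\mapsto x\circ\phi$ of $L^2([0,1])$, where $\phi$ is an invertible measure-preserving transformation of $[0,1]$. The bounded set
$$A:=\{\mathbf 1_I: I\subset[0,1]\text{ measurable, of measure }1/3\}$$
is $\mathcal G$-invariant.

**Proposition 5.2** *No $\mathcal G$-invariant set $S$ with $A\subset S\subset U_{1/10}(A)$ is uniformly prox-regular.*

**Proof.** Suppose that such a set $S$ is $r$-prox-regular. For $t\in[1/3,2/3]$, let $X_t$ be the plane of the functions
$$x_t(a,b):=a\mathbf 1_{[0,t]}+b\mathbf 1_{]t,1]}.$$
It is the space of vectors fixed by all elements of $\mathcal G$ for which $\phi$ preserves $[0,t]$. By uniqueness of nearest points, $P_S$ commutes with $\mathcal G$ on $U_r(S)$. Hence it maps $X_t\cap U_r(S)$ into $X_t$.

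Both intervals have length at least $1/3$, and $S\subset U_{1/10}(A)$. Therefore
$$x_t(a,b)\in S\ \Longrightarrow\ d_{\{0,1\}}(a)<\tfrac15\ \text{ and }\ d_{\{0,1\}}(b)<\tfrac15. \tag{5.2}$$

Call $t$ *admissible* if $S$ contains some $x_t(a,b)$ with $|a-1|<1/5$ and $|b|<1/5$. The value $1/3$ is admissible because $A\subset S$. Let $t$ be admissible, with corresponding $a,b$, and let $t'\in[1/3,2/3]$ satisfy $2\sqrt{|t-t'|}<\min(r,1/5)$. Then
$$d_S(x_{t'}(a,b))\le|a-b|\sqrt{|t-t'|}<\min(r,1/5).$$
The projection of $x_{t'}(a,b)$ onto $S$ thus has the form $x_{t'}(a',b')$, where $|a'-a|$ and $|b'-b|$ are less than $\sqrt3/5$. So $a'>2/5$ and $b'<3/5$, and (5.2) shows that $t'$ is admissible.

After finitely many such steps, $2/3$ is admissible. Some $x\in S$ then exceeds $4/5$ on $[0,2/3]$. Every element of $A$ vanishes on a subset of that interval of measure at least $1/3$, so $d_A^2(x)\ge\frac{16}{75}$. This contradicts $S\subset U_{1/10}(A)$. ■

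In particular, no closed enlargement of $A$, and no sublevel set of a Lasry-Lions regularization of $d_A$, can serve in Corollary 5.1 when $\varepsilon\le1/10$, even with an arbitrarily small constant of prox-regularity.
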